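# SPMB: Approximate Markov Blanket Discovery for Arbitrary Features and a Smoothed Target

Claude

*Autonomous unpublished manuscript*

Markov blanket (MB) algorithms pay either in samples, by conditioning on many features at once, or in time, by searching over subsets. We show that both costs can be avoided for *every* distribution of the features, provided that the target's dependence on them is randomly perturbed and an approximate blanket is acceptable. Consider $n$ binary features and a binary target with an MB of size $m$, and perturb the main effect of each MB member by independent uniform noise of width $\sigma$. Our algorithm, SPMB (SPanning Markov Blanket discovery), selects $O(m^2\log n/(\sigma\varepsilon\delta)^2)$ features. With probability $1-\delta$, the best predictor based on them has squared error within $\varepsilon$ of the best predictor based on all features. The sample size is polynomial in $m$, $\log n$ and $1/(\sigma\varepsilon\delta)$, and the running time is $n$ times such a polynomial. The target may be arbitrarily nonlinear, and no faithfulness, positivity or eigenvalue condition is needed. For fixed $m$, we also reduce the output to $m$ features in near-linear time. Finally, we treat Bayesian networks in which only the tables of the target and its children are perturbed and bounded away from zero. With all parameters except $n$ fixed, we find an approximate MB of polylogarithmic size in near-quadratic time.

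CCS Concepts: • **Computing methodologies** → Feature selection.

Additional Key Words and Phrases: Markov blanket, Feature selection, Smoothed analysis, Junta learning

## 1 INTRODUCTION

High-dimensional data often contain thousands of strongly dependent features, of which few are needed to predict a class attribute. A Markov blanket (MB) of the target is a set of features given which the others carry no further information about it [14, 22]. In a Bayesian network, the parents, children and spouses of the target form such a set.

MB discovery faces two exponential costs. Algorithms such as IAMB [25] condition on all selected features, so their contingency tables grow exponentially. Algorithms such as HITON-MB [2] search over subsets of the selected features, so their number of tests grows exponentially. Ling et al. [18] asked for a method that is both fast and accurate, and proposed BAMB, which prunes its candidates while it collects them. They left targets with many parents and children as an open problem.

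Some assumption is needed to meet this goal, because the problem contains sparse parity with noise (Section 4.4). Existing guarantees for nonlinear targets restrict the features, asking them to be independent, well conditioned, or drawn from a graphical model with bounded interactions. Such conditions exclude heavy redundancy, which is a main reason for selecting features.

We leave the features unrestricted. In the spirit of smoothed analysis [24], an adversary fixes the feature distribution and the target's mechanism, and the mechanism is then slightly perturbed. For binary variables we prove three results.

1. If the main effects of the $m$ MB members are perturbed, SPMB finds an approximate MB of size $O(m^2\log n/(\sigma\varepsilon\delta)^2)$. Its cost is near-linear in $n$ and polynomial in $m$ (Theorem 1), so it applies to large blankets.
2. Under the same assumption, for each fixed $m$, an approximate MB of size at most $m$ and a near-optimal predictor can be found in near-linear time (Theorem 2). The exponent of $n$ does not depend on $m$.
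3. Suppose instead that the network's own tables for the target and its children are perturbed and bounded away from zero, and that the MB is observed. For fixed parameters, an approximate MB of polylogarithmic size can be found in near-quadratic time (Theorem 3). The rest of the network may be dense, deterministic or hidden.

Section 2 discusses earlier work and Section 3 defines the model. Section 4 presents SPMB, Section 5 proves the two extensions, and Section 6 concludes.

## 2 RELATED WORK

Koller and Sahami [14] connected MBs to feature selection. The constraint-based algorithms that followed [2, 18, 25] are analyzed under faithfulness with correct independence tests. Recent work determines how many tests causal discovery requires [8], and relaxes faithfulness by enumerating higher-order conditioning sets [17].

Finite-sample guarantees are known for Markov random fields with bounded interactions [10, 13]. Their running time has an exponent that grows with the interaction order. Marginal screening [7] and greedy regression [6] are fast, but these analyses concern linear prediction and depend on the spectrum of the feature covariance.

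In learning theory, a target that depends on $m$ features is called a junta. The best known worst-case algorithms take time $n^{\Omega(m)}$ even for uniform features [21, 26]. Kalai, Samorodnitsky and Teng [12] avoided this cost for perturbed product distributions. Chandrasekaran and Klivans [5] extended the result for juntas to Markov random fields of logarithmic degree with perturbed external fields. These are the closest results to ours. They allow every junta and run in time polynomial in $n$ and $2^m$, but they restrict and perturb the features. We perturb the target and allow all feature distributions, so neither kind of result implies the other.

Several of our tools are borrowed. Entropy-penalized risk minimization over a convex hull was studied by Koltchinskii [15], and we compute it by the conditional gradient method [3, 11]. Our sampling step is Maurey's argument [23], in the regularized form used for random features [4]. The principle that a bounded response has a small derivative on average is familiar from disordered systems [1] and the pinning lemma [20]. Section 5.2 uses boosting of residuals [9] and, like BAMB, detects a spouse through a child.

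The new step is Lemma 2. It shows that a *linear* fit, however poorly it predicts the target, must put its weight on features that approximately *span* every perturbed feature. To our knowledge, this gives the first guarantee for smoothed nonlinear targets that avoids $n^{\Omega(m)}$ time with no assumption on the feature distribution.

## 3 NOTATIONS AND DEFINITIONS

The target and all features take values in $\{-1,1\}$. A categorical feature can be coded by its indicators, with $m$ counting indicators. Throughout, $n\ge2$, $m\ge1$ and $\sigma,\varepsilon,\delta\in(0,1]$. Running times count arithmetic operations, evaluations of elementary functions and random draws.

**Table 1. Notation**

| Symbol | Meaning |
|---|---|
| $\mathbf U$, $T$ | the $n$ features and the target |
| $\mu$ | the joint distribution of the features |
| $f$ | the function $E[T\mid\mathbf U]$, from $\{-1,1\}^{\mathbf U}$ to $[-1,1]$ |
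| $\langle g,h\rangle$, $\lVert g\rVert$ | the inner product and norm of $L^2(\mu)$ |
| $\hat E$ | the mean over $N$ independent samples |
| $\mathbf B$, $\mathbf S$ | an unknown feature set and the selected set |

**Definition 1 (Markov Blanket).** A set $\mathbf B\subseteq\mathbf U$ is an MB of $T$ if $T$ is independent of $\mathbf U\setminus\mathbf B$ given $\mathbf B$. In that case we take $f$ to be a function of $\mathbf B$. We do not require minimality or uniqueness.

**Definition 2 (Deficiency).** The deficiency of $\mathbf S$ is $\Delta(\mathbf S)=\|f-E[T\mid\mathbf S]\|^2$.

Thus $\Delta(\mathbf S)$ is the increase in optimal squared error caused by discarding the other features. It is zero exactly when $\mathbf S$ is an MB. Approximation is unavoidable for arbitrary $\mu$, since two features may differ only on an event too rare to be sampled.

**Definition 3 (Smoothed Target).** Fix $\mu$ and $\mathbf B$. A random $f$ is *$\sigma$-smoothed on $\mathbf B$* if, for every $X\in\mathbf B$ and every nonnegative Borel function $\varphi$,

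$$E\,\varphi(f)\le\frac1\sigma\,\sup_g\int_{\mathbb R}\varphi(g+tX)\,dt .$$

The supremum is over real functions $g$ of the features. The function $f$ is drawn once, and all samples are then generated from $\mu$ and $f$.

The definition says that the coefficient of $X$ in $f$ is spread over a range of about $\sigma$. It covers two natural perturbations.

**Proposition 1.** Let $|\mathbf B|=m$.

(a) Let $f_0$ be any function with values in $[-1,1]$, and let $0<\rho\le1$. If the $\theta_X$ are independent and uniform on $[-\rho/m,\rho/m]$, then $f=(1-\rho)f_0+\sum_{X\in\mathbf B}\theta_XX$ is $(2\rho/m)$-smoothed.

(b) If $f$ is a table on $\mathbf B$ whose $2^m$ entries are independent and uniform on subintervals of $[-1,1]$ of length $\rho$, then $f$ is $\rho2^{-m}$-smoothed.

*Proof.* For (a), condition on all coefficients except $\theta_X$. For (b), the box of tables is a union of chords in the direction $X$, which is a vector with entries $\pm1$. Every chord starts on one of $2^m$ facets, each of area $\rho^{2^m-1}$. Parametrization by starting point and $t$ has Jacobian 1. Integrate along the chords and divide by the volume $\rho^{2^m}$. ∎

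Part (a) moves any given joint distribution by at most $\rho$ in total variation. If $\mathbf B$ was an MB, it remains one.

**Definition 4 (Weight).** The weight $\mathrm{wt}(g)$ is the sum of the absolute coefficients in the multilinear expansion of $g$.

Weight is submultiplicative and bounds $|g|$. A function of $m$ features with values in $[-1,1]$ has weight at most $2^m$.

**Definition 5 (Accurate Data).** The data are *$(d,\nu)$-accurate* if every product of at most $d$ features, with or without the factor $T$, has empirical mean within $\nu$ of its true mean.

By Hoeffding's inequality, for each $f$ this holds with probability at least $1-\delta/2$ once

$$N\ge2\nu^{-2}\ln\big(8(n+1)^d/\delta\big).\tag{1}$$

## 4 THE PROPOSED SPMB ALGORITHM

SPMB keeps a probability distribution over the features in place of a candidate set, and draws its output from that distribution. Sections 4.1 and 4.2 describe and illustrate the algorithm. Sections 4.3 and 4.4 treat its correctness and cost.

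### 4.1 Algorithm Description

Let $Z_1,\dots,Z_p$, with $p=2n$, be the features and their negatives. We call them *atoms*. Given $\lambda\in(0,1/2]$, set

$$R=\frac1{2\lambda},\qquad\tau=\frac{\lambda}{2\ln p},\qquad\Lambda=\frac R\tau=\frac{\ln p}{\lambda^2},\qquad\nu=\frac1{100\Lambda^2}.\tag{2}$$

For a probability vector $\pi$, let $h_\pi=R\sum_k\pi_kZ_k$. Let $\mathrm{Soft}(\pi)$ be the probability vector whose $k$th entry is proportional to $\exp\big(\hat E[(T-h_\pi)Z_k]/\tau\big)$.

**ALGORITHM 1: SPMB**

**Input:** data and $\lambda$. **Output:** a feature set $\mathbf S$.

1. Set $\hat\pi$ to the uniform distribution.
2. For $j=0,\dots,\lceil8/\nu\rceil-1$, set $\hat\pi\leftarrow\frac{j}{j+2}\hat\pi+\frac2{j+2}\mathrm{Soft}(\hat\pi)$.
3. Set $q\leftarrow\mathrm{Soft}(\hat\pi)$.
4. Draw $s=\lceil3\Lambda\rceil$ atoms independently from $q$, and return their features.

Line 2 interleaves growing and shrinking. It favors the features most associated with the current residual and discounts all earlier choices.

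### 4.2 Tracing SPMB

Let $A_1,A_2$ be independent fair signs. Each of the other $n-2$ features is a decoy, equal to $A_1A_2$ with its sign flipped independently with probability $1/4$. Let

$$f=\tfrac12A_1A_2+\theta_1A_1+\theta_2A_2,\qquad|\theta_i|\le1/8 .$$

Each decoy has correlation $1/4$ with $T$, so all decoys outrank both MB members. No decoy is separated from $T$ by other decoys, since each one changes the posterior of $A_1A_2$. With correct tests, a plain subset search in order of marginal association therefore holds $n-2$ candidates before it meets an MB member.

In SPMB the decoys share the weight needed to explain $A_1A_2$. The feature $A_1$ is orthogonal to every other feature, so Lemma 1 below forces weight at least $(|\theta_1|-\lambda)/R$ onto $\pm A_1$. On accurate data, Lemma 3 then shows that $A_1$ is missed with probability at most $\exp(-(|\theta_1|-\lambda)/\tau)$. For general $\mu$ an MB member may be missed, but then the selected features can reconstruct it.

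### 4.3 Correctness of SPMB

**Theorem 1 (Correctness of SPMB).** Let $\mu$ be arbitrary, let $|\mathbf B|\le m$, and let $f$ be $\sigma$-smoothed on $\mathbf B$. Run SPMB with $\lambda=\sigma\varepsilon\delta/(16m)$ and with $N$ satisfying (1) for $d=2$. Then $|\mathbf S|\le\lceil768\,m^2\ln(2n)/(\sigma\varepsilon\delta)^2\rceil$. With probability at least $1-\delta$ over $f$, the data and the draws,

$$\sum_{X\in\mathbf B}\operatorname{dist}\big(X,\operatorname{span}\mathbf S\big)^2\le\frac\varepsilon4\qquad\text{and}\qquad\Delta(\mathbf S)\le\Delta(\mathbf B)+\varepsilon .$$

In particular, if $\mathbf B$ is an MB, then $\Delta(\mathbf S)\le\varepsilon$.

The proof compares SPMB with the minimizer $\pi$, over probability vectors, of

$$F(\pi)=\tfrac12\|h_\pi\|^2-\langle f,h_\pi\rangle+R\tau\sum_k\pi_k\ln\pi_k .$$

The entropy term makes the minimizer unique and interior, and makes the Hessian positive definite. Hence $\pi$ is a smooth function of $f$, by the implicit function theorem. Write $h=h_\pi$ and $c_k=\langle f-h,Z_k\rangle$. The first-order condition is

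$$\pi_k=\frac{e^{c_k/\tau}}{\sum_le^{c_l/\tau}}.\tag{3}$$

**Lemma 1.** If $|f|\le1$, then $|c_k|\le\lambda$ for all $k$.

*Proof.* We have $R\sum_k\pi_kc_k=\langle f-h,h\rangle\le\|h\|-\|h\|^2\le1/4$. By (3),

$$\max_kc_k\le\tau\ln\sum_le^{c_l/\tau}=\sum_k\pi_kc_k-\tau\sum_k\pi_k\ln\pi_k\le\frac1{4R}+\tau\ln p=\lambda .$$

The atoms are closed under negation, which gives the lower bound. ∎

Define the cost of reconstructing $X$ from the weighted atoms by

$$\kappa_X(f)=\min_{b\in\mathbb R^p}\Big\{\Big\|X-\sum_k\pi_kb_kZ_k\Big\|^2+\frac1\Lambda\sum_k\pi_kb_k^2\Big\}.\tag{4}$$

This cost is continuous in $f$. Taking $b=0$ shows that it is at most 1.

**Lemma 2 (Spanning).** If $f$ is $\sigma$-smoothed on $\mathbf B$, then $E\,\kappa_X(f)\le2\lambda/\sigma$ for every $X\in\mathbf B$.

*Proof.* Fix a line $f_t=g+tX$, and let primes denote derivatives in $t$. Put $b_k=\Lambda(c_k'-\sum_l\pi_lc_l')$. Differentiating (3) gives $R\pi_k'=\pi_kb_k$. Since $\sum_k\pi_kb_k=0$, we obtain

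$$h'=\sum_k\pi_kb_kZ_k,\qquad\sum_k\pi_kb_kc_k'=\frac1\Lambda\sum_k\pi_kb_k^2 .\tag{5}$$

The distribution $\mu$ does not depend on $t$, so $c_k'=\langle X-h',Z_k\rangle$. By (5), $\langle X-h',h'\rangle=\Lambda^{-1}\sum_k\pi_kb_k^2$. Therefore

$$\frac d{dt}\langle f_t-h,X\rangle=\langle X-h',X\rangle=\|X-h'\|^2+\frac1\Lambda\sum_k\pi_kb_k^2\ \ge\ \kappa_X(f_t).$$

The values of $t$ with $|f_t|\le1$ form an interval. On that interval, $\langle f_t-h,X\rangle$ stays in $[-\lambda,\lambda]$ by Lemma 1. Hence the integral of $\kappa_X(f_t)$ over the interval is at most $2\lambda$. Apply Definition 3 to $\varphi(f)=\kappa_X(f)\mathbf 1\{|f|\le1\}$. ∎

**Lemma 3.** On $(2,\nu)$-accurate data, $q_k\ge\pi_k/3$ for all $k$.

*Proof.* Let $\hat F$ be $F$ with its first two terms replaced by $\hat E[h_\pi^2/2-Th_\pi]$. Since $R\ge1$, we have $|\hat F-F|\le\frac32R^2\nu$ everywhere.

The vector $\mathrm{Soft}(\hat\pi)$ minimizes the function obtained from $\hat F$ by linearizing its quadratic part at $\hat\pi$. Let $D_j$ be the excess of $\hat F$ over its minimum after $j$ iterations. Convexity and the bound $|h_\pi|\le R$ give

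$$D_{j+1}\le\frac j{j+2}D_j+\Big(\frac2{j+2}\Big)^2\,2R^2 .$$

By induction, $D_j\le8R^2/(j+2)$ for $j\ge1$. The final iterate thus satisfies $F(\hat\pi)-F(\pi)\le4R^2\nu$.

Optimality of $\pi$ and convexity of the entropy term give $F(\hat\pi)-F(\pi)\ge\frac12\|h_{\hat\pi}-h\|^2$. Consequently

$$\big|\hat E[(T-h_{\hat\pi})Z_k]-c_k\big|\le(1+R)\nu+R\sqrt{8\nu}\le5R\sqrt\nu=\tau/2 .$$

Comparison with (3) yields $q_k\ge\pi_k/e$. ∎

**Lemma 4.** Let $f$ be $\sigma$-smoothed on $\mathbf B$, and let $\mathcal E$ be the event that the data are $(2,\nu)$-accurate. For each $X\in\mathbf B$ there is a random $u_X\in\operatorname{span}\mathbf S$ such that

$$E\big[\mathbf 1_{\mathcal E}\|X-u_X\|^2\big]\le2\lambda/\sigma,\qquad E\big[\mathbf 1_{\mathcal E}\,\mathrm{wt}(u_X)\big]\le\sqrt\Lambda .$$

*Proof.* Condition on $f$ and on accurate data, and let $b$ attain (4). Let $u_X$ be the average of $(\pi_kb_k/q_k)Z_k$ over the $s$ drawn indices. Its mean is $\sum_k\pi_kb_kZ_k$. By independence and Lemma 3, its variance in $L^2(\mu)$ is at most

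$$\frac1s\sum_k\frac{\pi_k^2b_k^2}{q_k}\le\frac3s\sum_k\pi_kb_k^2 .\tag{6}$$

Since $s\ge3\Lambda$, the conditional mean of $\|X-u_X\|^2$ is at most $\kappa_X(f)$. The conditional mean of the weight is at most $\sum_k\pi_k|b_k|\le\sqrt{\Lambda\kappa_X(f)}\le\sqrt\Lambda$. Now average over $f$ and apply Lemma 2. ∎

*Proof of Theorem 1.* Lemma 4 gives $E[\mathbf 1_{\mathcal E}\sum_X\|X-u_X\|^2]\le\varepsilon\delta/8$. By Markov's inequality and (1), the sum is at most $\varepsilon/4$ with probability at least $1-\delta$.

If the sign of $u_X$ differs from $X$, then $|X-u_X|\ge1$. So the signs of the $u_X$ reproduce all of $\mathbf B$, except on a set of $\mu$-probability at most $\varepsilon/4$. Substitute these signs into the predictor $E[T\mid\mathbf B]$, taken to be zero on null configurations. The result is a function of $\mathbf S$. Squared errors lie in $[0,4]$, so the substitution raises the expected error by at most $\varepsilon$. ∎

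The first conclusion of Theorem 1 involves only $\mu$. It therefore makes $\mathbf S$ an approximate MB for every target with blanket $\mathbf B$, including the unperturbed one. It also forces $\mathbf S$ to contain each member of $\mathbf B$ whose squared distance from the span of the other features exceeds $\varepsilon/4$.

### 4.4 Computational Complexity

In Theorem 1, $\Lambda=O(m^2\log n/(\sigma\varepsilon\delta)^2)$. SPMB needs $N=O(\Lambda^4\log(n/\delta))$ samples and makes $O(\Lambda^2)$ passes over them. Its running time is therefore $O(n\Lambda^6\log(n/\delta))$. No factor $2^m$ arises from the algorithm, because it selects features without fitting their joint table.

The perturbation cannot be dropped without a breakthrough. Take uniform features and $f=\frac12\prod_{X\in\mathbf B}X$. Then $\Delta(\mathbf S)=1/4$ unless $\mathbf S\supseteq\mathbf B$. A guarantee like Theorem 1 for all $f$, followed by exhaustive search inside $\mathbf S$, would learn noisy $m$-sparse parities in near-linear time for every fixed $m$. The best known time is $n^{\Omega(m)}$ [26]. Faithfulness alone does not help, since faithful distributions come arbitrarily close to this one [19].

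## 5 TWO EXTENSIONS

### 5.1 Reducing the Output to $m$ Features

Searching the subsets of $\mathbf S$ is not enough to obtain $m$ features, because an MB member may be represented there only by a long linear combination. We first learn $f$, and then use its level sets to choose features from all of $\mathbf U$.

**Theorem 2.** Let $\mu$ be arbitrary. Let $f$ be a function of $\mathbf B$ that is $\sigma$-smoothed on $\mathbf B$, where $|\mathbf B|\le m$. Put $Q=2\ln(2n)/(\sigma\varepsilon\delta)$. Algorithm 2 uses $Q^{2^{O(m)}}$ samples and time $n\,Q^{2^{O(m)}}$. With probability at least $1-\delta$, it returns at most $m$ features and a table $g$ on them with $\|g-f\|^2\le\varepsilon$.

Suppose in addition that $|\mathbf B|=m$, that every configuration of at most $2m$ features has probability at least $p_0$, and that $\varepsilon<\frac12p_0(\sigma\delta/4^{m+1})^2$. Then, with the same probability, the returned set is exactly $\mathbf B$.

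Set $\zeta=\sigma\delta/4^{m+1}$, $\beta=\varepsilon/(32m)$, $\eta=\zeta\sqrt{\beta/80}$ and $W_0=1$. For $j=1,\dots,m$, define

$$\eta_j=\frac{\eta}{m2^mW_{j-1}},\qquad\lambda_j=\frac{\sigma\delta\eta_j^2}{16m},\qquad\Lambda_j=\frac{\ln 2n}{\lambda_j^2},\qquad W_j=\frac{8m\sqrt{\Lambda_j}}{\delta}\,W_{j-1}.$$

Let $W=2^mW_m$ and $\nu_*=\min\{1/(100\Lambda_m^2),\,\eta^2/(4W^2)\}$. Choose $N$ by (1), with $d=2m$ and accuracy $\nu_*$.

**ALGORITHM 2: Reduction to $m$ features**

1. Run SPMB with each of $\lambda_1,\dots,\lambda_m$. Let $\mathbf S$ be the union of the outputs.
2. Among polynomials in $\mathbf S$ of degree at most $m$ and weight at most $W$, find $\hat f$ whose empirical squared error is within $\eta^2$ of the minimum.
3. Bin the samples by the value of $\hat f$, using intervals of length $\zeta/2$. Call a feature of $\mathbf U$ *explained* if it differs from its majority value in the bin on at most a fraction $\beta$ of all samples.
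4. Scan the explained features. Keep one if it differs from every feature already kept on more than a fraction $3\beta$ of the samples.
5. For each set of at most $m$ kept features, form the table of cell averages of $T$, with zero in empty cells. Return the set and table of least empirical squared error.

*Proof.* *1) The good event.* Write $\mathbf B=\{X_1,\dots,X_{|\mathbf B|}\}$. The data are $(2m,\nu_*)$-accurate except with probability $\delta/2$. Apply Lemma 4 to $X_j$ in the $j$th run. By Markov's inequality, except with further probability $\delta/4$, there are $u_j\in\operatorname{span}\mathbf S$ with

$$\|X_j-u_j\|\le\eta_j,\qquad\mathrm{wt}(u_j)\le W_j/W_{j-1}\qquad\text{for all }j\le|\mathbf B| .$$

Let $z,z'$ be configurations of $\mathbf B$ that differ in $X$. Along the direction $X$, the difference $f(z)-f(z')$ changes at rate 2. Definition 3 gives $\Pr(|f(z)-f(z')|<\zeta)\le\zeta/\sigma$. So, except with probability $\delta/8$, all entries of $f$ are at least $\zeta$ apart. Assume from now on that all these events hold.

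*2) Line 2 learns $f$.* Expand $f=\sum_Ia_I\prod_{j\in I}X_j$, where $|a_I|\le1$. Let $f^*=\sum_Ia_I\prod_{j\in I}u_j$. Its weight is at most $W$. For each $I$,

$$\prod_{j\in I}u_j-\prod_{j\in I}X_j=\sum_{j\in I}\Big(\prod_{i\in I,\,i<j}u_i\Big)(u_j-X_j)\Big(\prod_{i\in I,\,i>j}X_i\Big).$$

The $j$th term has norm at most $W_{j-1}\eta_j=\eta/(m2^m)$. Hence $\|f^*-f\|\le\eta$.

For any polynomial $g$ of degree at most $m$ and weight at most $W$, the empirical means of $(T-g)^2$ and $(f-g)^2$ are within $4W^2\nu_*\le\eta^2$ of their true means. Also, $E(T-g)^2-\|g-f\|^2$ does not depend on $g$. It follows that $\|\hat f-f\|^2\le4\eta^2$ and $\hat E(\hat f-f)^2\le5\eta^2$.

*3) Lines 3 and 4 keep few features, including a near copy of each MB member.* Call a sample *good* if $|\hat f-f|<\zeta/4$ there. At most a fraction $80\eta^2/\zeta^2=\beta$ of the samples are not good.

Two good samples in one bin have $f$-values less than $\zeta$ apart, so they agree on $\mathbf B$. Thus every $X_j$ is explained. Some kept feature $X_j^*$ therefore differs from $X_j$ with empirical frequency at most $3\beta$, and hence with true probability at most $4\beta$.

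The good samples occupy at most $2^{m+1}$ bins. If two explained features have the same majority values in these bins, they differ on at most a fraction $3\beta$ of the samples. So at most $2^{2^{m+1}}$ features are kept.

*4) Line 5 returns an accurate table.* The table $f(X_1^*,X_2^*,\dots)$ is at squared distance at most $16m\beta$ from $f$. All tables under comparison have weight at most $2^m\le W$. The output therefore satisfies $\|g-f\|^2\le16m\beta+2\eta^2\le\varepsilon$.

For exact recovery, suppose that the returned set omits some $X\in\mathbf B$. Take two configurations of its union with $\mathbf B$ that differ only in $X$. Both have probability at least $p_0$. On them $g$ takes the same value, while the values of $f$ differ by at least $\zeta$. Hence $\|g-f\|^2\ge p_0\zeta^2/2>\varepsilon$, a contradiction.

*5) Cost.* The recursion gives $W_j\le(2^mQ)^{O(1)}W_{j-1}^3$. Thus $W$, $N$, $|\mathbf S|$ and every $\Lambda_j$ are at most $Q^{2^{O(m)}}$. Line 2 takes $O(W^2/\eta^2)$ conditional gradient iterations [11] over at most $(|\mathbf S|+1)^m$ monomials. Line 5 examines $2^{2^{O(m)}}$ sets. Lines 1, 3 and 4 cost $n\,Q^{2^{O(m)}}$. ∎

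Combining Theorem 2 with Proposition 1(b) shows the following. For every feature distribution and every fixed $m$, all but an arbitrarily small fixed fraction of the tables on any $m$ features can be learned to fixed accuracy in time $n\cdot\mathrm{polylog}\,n$.

### 5.2 Perturbing the Tables of a Bayesian Network

If $T$ has no children, Proposition 1 perturbs the table of $T$ itself. If $T$ has children, it preserves the blanket but need not preserve the directed graph. We now perturb the network's own tables. The feature distribution then depends on the perturbation, and a spouse may remain exactly independent of $T$.

**Theorem 3.** Fix positive $m,\gamma,\rho,\varepsilon,\delta$. Consider a Bayesian network on $T$, $\mathbf U$ and finitely many finite-valued hidden variables. Suppose that the parents, children and spouses of $T$ form a set $\mathbf B\subseteq\mathbf U$ of size at most $m$. For $V=T$ and for each child $V$ of $T$, let the entries $E[V\mid\mathrm{Pa}(V)=z]$ be independent and uniform on intervals of length $\rho$ inside $[-1+2\gamma,1-2\gamma]$. Let all other tables be fixed arbitrarily.

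There is a constant $C$, depending only on the fixed parameters, such that Algorithm 3 uses $O(\log^Cn)$ samples and $O(n^2\log^Cn)$ time, and returns a set $\mathbf S$ of size $O(\log^Cn)$. With probability at least $1-\delta$ over the tables, the data and the draws, $\Delta(\mathbf S)\le\varepsilon$.

For every product $Y$ of one or two features, the algorithm keeps a predictor $P_Y$. It is a function of $\mathbf S$ with values in $[-1,1]$. Initially $\mathbf S=\emptyset$ and $P_Y=0$. The residual $e_Y=(Y-P_Y)/2$ satisfies $Ye_Y=|e_Y|\le1$.

In this subsection, put

$$\eta=\frac{\varepsilon\delta}{32m^2},\qquad a=\frac{\gamma^{m+1}\eta}{8},\qquad\alpha=2\gamma^2a^2,\qquad K=\frac4{\gamma^2\alpha}.$$

Let $A(x)=\ln\cosh x+\alpha x^2/2$, so that $\alpha\le A''\le2$ and $|A'''|\le1$.

**ALGORITHM 3: Boosted SPMB**

Repeat the following for $\lceil K^2/a^2\rceil$ rounds, using fresh samples for each empirical computation. Then return $\mathbf S$.

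1. Set $\lambda=a/(2^{m+2}/\rho+N_0/\gamma)$, where $N_0$ is the number of samples used so far. Take the functions $\pm e_Y$ as the $p$ atoms, and define $R,\tau,\Lambda$ by (2).
2. Run lines 1 and 2 of SPMB on one batch, with $T-A'(h_\pi)$ in place of $T-h_\pi$. Compute $q$ on another batch.
3. Draw $s$ atoms from $q$ and $s$ atoms from $\hat\pi$. Let $\tilde h$ be $R$ times the average of the latter. For each drawn atom $\pm e_Y$, add the features in the product $Y$ to $\mathbf S$.
4. For each $Y$, regress $e_Y$ on the functions $A''(\tilde h)Z_k$, with $Z_k$ among the atoms drawn from $q$. Constrain the absolute coefficients to sum to at most $H$. If $g_Y$ is the fit, replace $P_Y$ by $P_Y+2g_Y$, clipped to $[-1,1]$.

The batch sizes, the iteration counts, $s$ and $H$ are polynomials in $1/\lambda$ and $\log n$. They are chosen in part 4 of the proof.

*Proof.* *1) One direction for each MB relation.* We consider three kinds of direction in the space of tables:

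- For a parent $X$ of $T$, add $tX$ to the table of $T$, and put $Y=X$.
- For a child $V$, add $tT$ to the table of $V$, and put $Y=V$.
- For another parent $X$ of a child $V$, add $tTX$ to the table of $V$, and put $Y=VX$.

There are at most $m^2$ such products $Y$, and together they determine $\mathbf B$. In each case, the derivative of the log-probability of a sample is $TYw$. Here $w=1/(2\Pr(V\mid\mathrm{Pa}(V)))$, evaluated at the node $V$ whose table moves, so $1/2\le w\le1/(2\gamma)$. The factorization also gives $\Pr(T=\pm1\mid\mathbf U)\ge\gamma^{m+1}$.

Fix one direction and one round. Write $e=e_Y$ and $\Phi=\mathbb E\|e\|^2$. Here $\mathbb E$ averages over the tables and the history of earlier rounds, while $E$ and the norms refer to the distribution given by the tables.

*2) The population fit.* Given the tables and the history, let $\pi$ minimize $E[A(h_\pi)-Th_\pi]+R\tau\sum_k\pi_k\ln\pi_k$. Put $h=h_\pi$, $r=T-A'(h)$ and $c_k=E[rZ_k]$. As before, $\pi$ is smooth in the tables and satisfies (3).

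The loss $A(x)-Tx$ vanishes at $x=0$ and is at least $\alpha x^2/2-\ln2$. Convexity gives $E[rh]\le\ln2$, so the proof of Lemma 1 gives $|c_k|\le2\lambda$. Comparison with the uniform vector gives $E[A(h)-Th]\le0$. Hence $\alpha\|h\|\le\sqrt{2\alpha}$ and $E r^2\le16$.

Differentiate in the chosen direction, holding the history fixed. Then (5) still holds, and

$$c_k'=E[TYw\,rZ_k]-\langle G,Z_k\rangle,\qquad\text{where }G=A''(h)\,h'.\tag{7}$$

Multiply (7) by $\pi_kb_k$ and sum. Using (5), we obtain

$$\alpha\|h'\|^2+\frac1\Lambda\sum_k\pi_kb_k^2\le E[TYw\,rh']\le\frac2\gamma\|h'\| .$$

It follows that

$$\|G\|\le K,\qquad\sum_k\pi_kb_k^2\le K\Lambda,\qquad|h'|\le\sqrt{K\Lambda}.\tag{8}$$

*3) The function $G$ correlates with $e$.* Let $c=E[re]$. Since $Ye=|e|$,

$$E[TYw\,re]=E\big[w|e|(1-T\tanh h)\big]-\alpha E\big[w|e|Th\big]\ge\frac{\gamma^{m+1}}2\|e\|^2-a .$$

For the first term, $1-T\tanh h$ is nonnegative, and given $\mathbf U$ it is at least 1 with probability at least $\gamma^{m+1}$. The second term has absolute value at most $\sqrt{2\alpha}/(2\gamma)=a$.

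Next we bound $\mathbb E c'$. Let $\psi$ be the mean of $c$ over the history, viewed as a function of the tables. Then $|\psi|\le2\lambda$. The direction moves at most $2^m$ entries, each at rate $\pm1$. Integrating one entry at a time gives $|\mathbb E\psi'|\le2^{m+2}\lambda/\rho$.

The history depends on the tables only through $N_0$ samples. The derivative of its log-probability is therefore at most $N_0/(2\gamma)$ in absolute value. By the product rule,

$$|\mathbb E c'|\le\lambda\big(2^{m+2}/\rho+N_0/\gamma\big)=a .$$

Combining these bounds with (7), we conclude that

$$\Phi\ge\eta\quad\Longrightarrow\quad\mathbb E\langle G,e\rangle\ge4a-a-a=2a .\tag{9}$$

*4) The algorithm can use $G$.* Let $\xi>0$ be a small constant. Condition on the tables and the history.

We use the standard consequence of symmetrization and contraction [16]: for an $L$-Lipschitz loss vanishing at zero, the expected supremum over $\pi$ of the difference between empirical and true risk is at most $4LR\sqrt{2\ln p/N}$. Here $L\le2+R$ on $[-R,R]$. The recursion in Lemma 3 holds with its last term doubled, since $A''\le2$. The excess objective is at least $\frac\alpha2\|h_{\hat\pi}-h\|^2$.

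Thus polynomially many samples and iterations give, with probability at least $1-\xi$,

$$\|h_{\hat\pi}-h\|\le\min\big\{\tau/8,\ \xi/\sqrt{K\Lambda}\big\}.$$

Since $A'$ is 2-Lipschitz, Hoeffding's inequality on the second batch then gives $q_k\ge\pi_k/3$ for all $k$, except with probability $\xi$.

Form $u$ from the coefficients $b_k$ of (5), as in Lemma 4. By (6) and (8), the mean of $\|u-h'\|^2$ is at most $3K\Lambda/s$. The mean sum of the absolute coefficients of $u$ is at most $\sqrt{K\Lambda}$. The mean of $\|\tilde h-h_{\hat\pi}\|^2$ is at most $R^2/s$. Moreover,

$$\|A''(\tilde h)u-G\|\le2\|u-h'\|+\sqrt{K\Lambda}\,\|\tilde h-h\| .$$

Take $H=\sqrt{K\Lambda}/\xi$ and $s=\lceil3K\Lambda R^2/\xi^3\rceil$. By Markov's inequality, with probability $1-O(\xi)$ the regression class of line 4 contains a function within $O(\xi)$ of $G$.

The risks in line 4 are quadratic forms in $O(n^2s+s^2)$ bounded moments. Polynomially many samples and conditional gradient iterations therefore solve all these regressions to excess risk $\xi$, except with probability $\xi$.

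*5) Progress.* Let $x=\max\{\langle G,e\rangle,0\}$, so that $x/K^2\le1$. By (8),

$$\|e-xG/K^2\|^2\le\|e\|^2-x^2/K^2 .$$

Clipping cannot increase the error. By part 4, the next value of $\Phi$ is at most $\Phi-\mathbb E x^2/K^2+O(\xi)$, with an absolute implied constant. Choose $\xi$ so that the last term is at most $\min\{\eta,a^2/K^2\}$.

If $\Phi\ge\eta$, then (9) and Jensen's inequality show that $\Phi$ falls by at least $3a^2/K^2$. Otherwise its next value is at most $2\eta$. Initially $\Phi=1/4$, so after the last round $\Phi\le2\eta$.

A wrong sign of $P_Y$ forces $|e_Y|\ge1/2$. The signs of the predictors therefore reconstruct $\mathbf B$ with mean error probability at most $8m^2\eta$. As in Theorem 1, the mean of $\Delta(\mathbf S)$ is at most $32m^2\eta=\varepsilon\delta$, and Markov's inequality gives the stated probability.

Finally, $1/\lambda=O(1+N_0)$ in each round, and the number of rounds is constant. So the total sample size and $|\mathbf S|$ are polylogarithmic in $n$. Each of the $O(n^2)$ predictors is updated and evaluated in polylogarithmic time. ∎

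## 6 CONCLUSIONS

For a smoothed target, approximate MB discovery can be both time efficient and data efficient, whatever the dependence among the features. The residual correlations of a regularized linear fit are confined to a narrow interval. The fit must therefore follow a random change in any main effect, and it can do so only by spanning that feature.

The results are theoretical. We report no experiments, and the exponents have not been optimized. Only Theorem 1 is polynomial in $m$. Theorem 2 is doubly exponential in $m$, and the exponent of $\log n$ in Theorem 3 depends on all the fixed parameters. It remains open whether Theorem 2 can be made polynomial in $2^m$, and whether Theorem 3 can be made polynomial in the number of children.
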